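\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\HC}{\mathcal{H}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rade}{\mathfrak{R}}
\newcommand{\ERade}{\hat{\mathfrak{R}}}
\newcommand{\eps}{\varepsilon}

\title{Typical Samples Suffice: A Short Proof of the\\ Group-Regularized Generalization Bound for Shared Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
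When one model is trained for several groups, the data of the other groups limit how far it can overfit any one of them. Cousins, Kumar, and Venkatasubramanian (2024) quantify this with a Rademacher average over an empirical restricted class. We give a short, direct proof of their bound, with the same hypotheses, constants, and confidence. It rests on one observation: the restricted class built from any typical sample contains the models learned from all typical samples. Their theorem also asserts that an auxiliary theoretical class lies inside the empirical class. We show that this inclusion, which our proof does not need, is false, and we prove a corrected form.
\end{abstract}

\section{INTRODUCTION}

A model with good average performance can serve an underrepresented group badly \citep{buolamwini}. Welfare-centric learning responds by minimizing a \emph{malfare function}, which is a monotonic aggregate of the per-group risks, such as their weighted mean or their maximum \citep{cousins21}. Since training sees only empirical risks, one must then ask how much the shared model overfits each group.

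The main result of \citet{cks}, their Theorem~4, bounds the generalization error of group $i$ by a Rademacher average over a class $\hat\HC_i$ of near-minimizers of the empirical malfare. This class depends on the training sample, so the usual Rademacher bound does not apply to it. Their argument introduces a second class $\HC_i^*$, defined through true risks. One theorem places the learned model in $\HC_i^*$, and a further comparison places $\HC_i^*$ in $\hat\HC_i$.

We remove this detour. We apply the usual Rademacher bound to the class of \emph{models learned from typical samples}, which is fixed in advance. If the observed sample is typical, this class contains the learned model by definition, and one line shows that it lies in $\hat\HC_i$.

The generalization bound, part~2 of their Theorem~4, is thus proved exactly as stated. Part~1 cannot be proved as stated, because its inclusion $\HC_i^*\subseteq\hat\HC_i$ can fail with probability one. We prove part~1 with $\HC_i^*$ replaced by a subclass that still contains the learned model, at the original confidence.

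Section~\ref{sec:bg} fixes notation and discusses earlier work. Sections~\ref{sec:typical} and~\ref{sec:empirical} present the bound. Section~\ref{sec:theoretical}, on which the bound does not depend, determines what remains true of $\HC_i^*$. Appendix~\ref{app} contains the proofs.

\section{BACKGROUND}
\label{sec:bg}

We describe the setting and the statement to be proved, and then the sources of the ideas we use.

\subsection{Preliminaries}

Let $\HC$ be a class of functions $\mathcal X\to\mathcal Y'$, and let $\ell$ be a loss whose values $\ell(h(x),y)$ lie in an interval of length $r>0$. For a distribution $\D$ on $\mathcal X\times\mathcal Y$ and a sample $z=((x_t,y_t))_{t=1}^m$, the true and empirical risks are
\[
R(h,\D)\doteq\E_{(x,y)\sim\D}\,\ell(h(x),y),\qquad
\hat R(h,z)\doteq\frac1m\sum_{t=1}^m\ell(h(x_t),y_t).
\]

\paragraph{Group-Fair Learning}
There are $g$ groups, with independent samples $z_j\sim\D_j^{m_j}$. The malfare function $M:\mathbb R^g\to\mathbb R$ is nondecreasing in each argument; it need not be continuous or convex. (Power-means are extended to $\mathbb R^g$ by replacing negative arguments with zero.) The learner returns any minimizer $\hat h\in\HC$ of $M\bigl(j\mapsto\hat R(h,z_j)\bigr)$. As is implicit in \citet{cks}, we assume that minimizers exist and that the suprema, infima, and events that occur are measurable.

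Fix a group $i$ and condition on the other groups' samples. Write $z=z_i$, $m=m_i$, and $R(h)=R(h,\D_i)$. Probabilities are over $z$ unless stated otherwise, and \emph{fixed} means not depending on $z$. Define
\begin{align*}
F(h,u)&\doteq M\bigl(\hat R(h,z_1),\dots,\hat R(h,z_{i-1}),\,u,\,\hat R(h,z_{i+1}),\dots,\hat R(h,z_g)\bigr),\\
V_s(z)&\doteq\inf_{h\in\HC}F\bigl(h,\hat R(h,z)+s\bigr)\qquad(s\ge0).
\end{align*}
These are nondecreasing in $u$ and in $s$, respectively. A \emph{minimizer for $z$} is an $h\in\HC$ with $F(h,\hat R(h,z))=V_0(z)$.

\paragraph{Statistical Background}
For nonempty $\GC\subseteq\HC$ and independent uniform signs $\sigma_t$, the empirical and expected Rademacher averages of the loss class are
\[
\ERade(\GC,z)\doteq\E_\sigma\sup_{h\in\GC}\frac1m\sum_{t=1}^m\sigma_t\,\ell(h(x_t),y_t),
\qquad \Rade(\GC)\doteq\E_z\,\ERade(\GC,z).
\]
Fix $\delta\in(0,1)$ and set
\[
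\eps\doteq r\sqrt{\frac{\ln(1/\delta)}{2m}},\qquad
\eta(\GC)\doteq2\Rade(\GC)+\eps,\qquad
\hat\eta(\GC,z)\doteq2\ERade(\GC,z)+2\eps.
\]
Enlarging $\GC$ cannot decrease these quantities. We abbreviate $\eta=\eta(\HC)$ and $\hat\eta(z)=\hat\eta(\HC,z)$.

We use only two outside results. Call a real function $f(z)$ \emph{$c$-sensitive} if replacing one sample point changes it by at most $cr/m$. For such $f$, either sign, and $u>0$, the inequality of \citet{mcdiarmid} states that
\begin{equation}
\label{eq:mcd}
\Prob\bigl(\pm(f-\E f)\ge u\bigr)\le\exp\bigl(-2mu^2/(cr)^2\bigr).
\end{equation}
The right side equals $\delta$ at $u=c\eps$. For fixed $\GC$ and either sign, symmetrization \citep[Lemma~26.2, applied to $\pm\ell$]{ssbd} states that
\begin{equation}
\label{eq:sym}
\E\sup_{h\in\GC}\pm\bigl(R(h)-\hat R(h,z)\bigr)\le2\Rade(\GC).
\end{equation}
Together they give the usual Rademacher bound. \citet{cks} also use the cases $k=0,1,2$ of the following form; we include a proof so that the constants can be checked.

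\begin{lemma}[Fixed Classes]
\label{lem:fixed}
Fix a nonempty $\GC\subseteq\HC$, a sign, and $k\ge0$. With probability at least $1-\delta$,
\[
\sup_{h\in\GC}\pm\bigl(R(h)-\hat R(h,z)\bigr)\le(1-k)\,\eta(\GC)+k\,\hat\eta(\GC,z).
\]
\end{lemma}

\paragraph{Restricted Classes}
In this notation, the empirical and theoretical classes of \citet{cks} are
\begin{align}
\hat\HC_i(z)&\doteq\bigl\{h\in\HC: F\bigl(h,\hat R(h,z)-2\hat\eta(z)\bigr)\le V_{2\eps}(z)\bigr\},\label{eq:emp}\\
\HC_i^*&\doteq\bigl\{h\in\HC: F\bigl(h,R(h)-\eta\bigr)\le\tau^*\bigr\},
\qquad\tau^*\doteq\inf_{h\in\HC}F\bigl(h,R(h)+\eps\bigr).\label{eq:theo}
\end{align}
Part~1 of their Theorem~4 asserts that $\hat h\in\HC_i^*\subseteq\hat\HC_i(z)$ with probability at least $1-4\delta$. Part~2 asserts that, with probability at least $1-6\delta$,
\begin{equation}
\label{eq:main}
\bigl|R(\hat h)-\hat R(\hat h,z)\bigr|\le2\ERade\bigl(\hat\HC_i(z),z\bigr)+2\eps.
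\end{equation}

\subsection{Related work}

Earlier guarantees for malfare minimization and minimax fairness apply uniform convergence over all of $\HC$ to each group separately \citep{cousins21,diana}. The closest work to ours is \citet{cks}. The class $\hat\HC_i$, the bound \eqref{eq:main}, the conditioning on the other groups, and the risk estimates \eqref{eq:risk} below are theirs. We know of no later proof of \eqref{eq:main}.

\paragraph{Localization}
Comparing true and empirical sets of near-minimizers is a standard step in the theory of local Rademacher complexities \citep{bbm,koltchinskii}. The pair $\HC_i^*,\hat\HC_i$ follows that pattern. We instead compare the empirical objectives of two samples.

\paragraph{Classes of learned models}
The class of a learner's outputs on a high-probability set of samples appears in \citet[Definition~3.3]{nk}, who use it to show limitations of uniform convergence. We borrow it to prove an upper bound. \citet{foster} treat general data-dependent classes through unions over subsamples or through stability, and obtain complexity terms different from the one in \eqref{eq:main}.

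\paragraph{Concentration}
The proof of Lemma~\ref{lem:threshold} adapts the classical argument that most points of a product space are near any set of non-negligible measure, known as the blowing-up lemma \citep{marton,mcdiarmid,blm}. Our contribution is to see that this argument, applied to the optimal malfare, puts the typical outputs inside $\hat\HC_i$ with exactly the slack that \eqref{eq:emp} provides.

\section{BOUNDING GENERALIZATION ERROR WITH TYPICAL SAMPLES}

We want a model learned from one sample $z'$ to pass the test \eqref{eq:emp} posed by another sample $z$. It suffices that the empirical risks on $z$ exceed those on $z'$ by at most $2\hat\eta(z)$, and that $V_0(z')\le V_{2\eps}(z)$. Lemma~\ref{lem:fixed} handles the risks, so only the optimal values need attention.

\subsection{Typical Samples}
\label{sec:typical}

If $M$ is a weighted mean, then $V_s$ is $V_0$ plus a constant, and \eqref{eq:mcd} shows that the number $\E V_\eps$ usually lies between $V_0(z)$ and $V_{2\eps}(z)$. For general $M$, a quantile does the same job. Let $\tau$ be the least real number with $\Prob(V_0(z)\le\tau)\ge1-\delta$.

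\begin{lemma}[A Common Threshold]
\label{lem:threshold}
With probability at least $1-\delta$, we have $\tau\le V_{2\eps}(z)$.
\end{lemma}

\begin{definition}[Typical Samples and Models]
A sample $z$ is \emph{typical} if
\begin{gather}
\hat R(h,z)-2\hat\eta(z)\le R(h)-\eta\le\hat R(h,z)\quad\text{for all }h\in\HC,\label{eq:risk}\\
V_0(z)\le\tau\le V_{2\eps}(z).\label{eq:value}
\end{gather}
Let $\TC_i$ be the set of all $h\in\HC$ that are minimizers for some typical sample.
\end{definition}

The middle terms of \eqref{eq:risk} and \eqref{eq:value} do not involve $z$, so these inequalities can be chained across different typical samples. The class $\TC_i$ is a union over all typical samples, and so it is fixed.

\subsection{Empirical Restricted Classes}
\label{sec:empirical}

Chaining the inequalities gives the main result.

\begin{theorem}[Per-Group Generalization]
\label{thm:main}
For every monotonic malfare function and every group $i$, the following hold.
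\begin{enumerate}
\item With probability at least $1-4\delta$, we have $\hat h\in\TC_i\subseteq\hat\HC_i(z)$.
\item With probability at least $1-6\delta$,
\[
\bigl|R(\hat h)-\hat R(\hat h,z)\bigr|\le2\ERade\bigl(\hat\HC_i(z),z\bigr)+2\eps.
\]
\end{enumerate}
\end{theorem}

Both our proof and the original argument use the estimates of Lemma~\ref{lem:fixed} and a union bound over six events. The original also needs the class $\HC_i^*$, a separate localization theorem for it, a reference hypothesis attaining $\tau^*$ (possibly only in a limit), and four malfare comparisons between true and empirical risks. Here all of that is replaced by Lemma~\ref{lem:threshold} and the single line \eqref{eq:chain}.

The bound on the malfare objective, which is the first part of the corollary in \citet{cks}, follows as well.

\begin{corollary}[Malfare Generalization]
\label{cor:malfare}
Let $B_j$ be the right side of \eqref{eq:main} for group $j$. With probability at least $1-5g\delta$ over all the samples,
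\[
M\bigl(j\mapsto R(\hat h,\D_j)\bigr)\le M\bigl(j\mapsto\hat R(\hat h,z_j)+B_j\bigr).
\]
If $M$ is $\lambda$-Lipschitz for a norm $\|\cdot\|$, the right side is at most $M\bigl(j\mapsto\hat R(\hat h,z_j)\bigr)+\lambda\|B\|$.
\end{corollary}

\subsection{Theoretical Restricted Classes}
\label{sec:theoretical}

It remains to relate $\TC_i$ to $\HC_i^*$. For $a,b\ge0$, define $\hat\HC_i^{a,b}(z)$ as in \eqref{eq:emp}, but with threshold $V_s(z)$ at $s=a\,\ERade(\HC,z)+b\eps$. Thus $\hat\HC_i=\hat\HC_i^{0,2}$. The first two parts below recover Theorem~3 of \citet{cks}.

\begin{proposition}[Valid Statements about $\HC_i^*$]
\label{prop:theo}
We have $\TC_i\subseteq\HC_i^*$, and the following hold.
\begin{enumerate}
\item With probability at least $1-2\delta$, we have $\hat h\in\HC_i^*$.
\item With probability at least $1-4\delta$, we have $|R(\hat h)-\hat R(\hat h,z)|\le2\Rade(\HC_i^*)+\eps$.
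\item With probability at least $1-4\delta$, we have $\hat h\in\HC_i^*\subseteq\hat\HC_i^{2,3}(z)$.
\end{enumerate}
\end{proposition}

The published argument for the stronger inclusion $\HC_i^*\subseteq\hat\HC_i(z)$ deduces $\tau^*\le V_{2\eps}(z)$ from Hoeffding's inequality for one fixed hypothesis. A lower bound on the infimum $V_{2\eps}(z)$, however, must cover every hypothesis, including those that overfit $z$. The inclusion itself fails, and the coefficient $a=2$ in part~3 is the least possible.

\begin{proposition}[Failure of the Original Inclusion]
\label{prop:counter}
Let $0\le a<2$, $b\ge0$, and $\delta\in(0,1)$. For every sufficiently large $m$, there is a problem with finite $\mathcal X$ and finite $\HC$ in which $\HC_i^*\not\subseteq\hat\HC_i^{a,b}(z)$ with probability one. For the class $\hat\HC_i$ and $\delta=0.1$, one may take $m=1000$.
\end{proposition}

The original part~1 must therefore be amended. Keeping $\HC_i^*$ means enlarging the empirical class, which weakens \eqref{eq:main}. Theorem~\ref{thm:main} shrinks $\HC_i^*$ to $\TC_i$ and leaves \eqref{eq:main} unchanged.

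\section{CONCLUSION}

The per-group bound of \citet{cks} is the ordinary Rademacher bound for the models learned from typical samples. That class is unknown to the learner, but every typical sample supplies a computable superset of it, namely $\hat\HC_i$. Although the inclusion originally used to justify \eqref{eq:main} is false, guarantees computed from \eqref{eq:main} need no change.

\appendix
\section{Proofs}
\label{app}

\subsection{The Generalization Bound}

We start with the standard estimate for fixed classes.

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Adding a constant to the loss changes neither side, so assume $|\ell|\le r/2$. Let $Q$ be $\ERade(\GC,z)$ with the $t$-th summand deleted. Then $Q\le\ERade(\GC,z)\le Q+r/(2m)$, where the first inequality is Jensen's inequality in $\sigma_t$. Since $Q$ does not involve the $t$-th point, $2\ERade(\GC,z)$ is $1$-sensitive. Hence
\[
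f(z)\doteq\sup_{h\in\GC}\pm\bigl(R(h)-\hat R(h,z)\bigr)-2k\,\ERade(\GC,z)
\]
is $(1+k)$-sensitive. By \eqref{eq:sym} and \eqref{eq:mcd}, $f\le2(1-k)\Rade(\GC)+(1+k)\eps$ with probability at least $1-\delta$. This rearranges to the claim.
\end{proof}

Next we treat the threshold, and then the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Let $S(z)\doteq\inf\{s\ge0:V_s(z)\ge\tau\}$. The minimality of $\tau$ gives $\Prob(V_0\ge\tau)\ge\delta$, so $\Prob(S=0)\ge\delta$. If $z$ and $z'$ differ in one point, then $V_{s+r/m}(z)\ge V_s(z')$ for all $s\ge0$, so $S$ is finite and $1$-sensitive. The lower tail of \eqref{eq:mcd} now forces $\E S\le\eps$, since otherwise $\Prob(S=0)<\delta$. By the upper tail, $S(z)<2\eps$ with probability at least $1-\delta$, and then $V_{2\eps}(z)\ge\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<1/4$, as both claims are otherwise vacuous.

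\emph{Part 1.}
Each of the four inequalities defining typicality fails with probability at most $\delta$. For \eqref{eq:risk}, apply Lemma~\ref{lem:fixed} to $\HC$, with $k=2$ and sign $-$, and with $k=0$ and sign $+$. For \eqref{eq:value}, use the definition of $\tau$ and Lemma~\ref{lem:threshold}. So $z$ is typical with probability at least $1-4\delta$.

Suppose that $z$ is typical. Then $\hat h\in\TC_i$ by definition. Every $h\in\TC_i$ is a minimizer for some typical $z'$, so \eqref{eq:risk} and \eqref{eq:value} give
\begin{equation}
\label{eq:chain}
F\bigl(h,\hat R(h,z)-2\hat\eta(z)\bigr)\le F\bigl(h,\hat R(h,z')\bigr)=V_0(z')\le V_{2\eps}(z).
\end{equation}
That is, $h\in\hat\HC_i(z)$.

\emph{Part 2.}
Apply Lemma~\ref{lem:fixed} to the fixed nonempty class $\TC_i$, with $k=1$ and both signs. Together with part~1, this gives, with probability at least $1-6\delta$,
\[
\bigl|R(\hat h)-\hat R(\hat h,z)\bigr|\le\hat\eta(\TC_i,z)\le\hat\eta\bigl(\hat\HC_i(z),z\bigr).\qedhere
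\]
\end{proof}

\subsection{The Remaining Statements}

\begin{proof}[Proof of Corollary~\ref{cor:malfare}]
Using only the sign $+$ in the last step above gives $R(\hat h,\D_j)\le\hat R(\hat h,z_j)+B_j$ with probability at least $1-5\delta$. This holds conditionally on the other samples, and hence unconditionally. Take a union bound over $j$, and apply monotonicity and then the Lipschitz condition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:theo}]
For each fixed $h$, \eqref{eq:mcd} gives $\hat R(h,z)\le R(h)+\eps$, and hence $V_0(z)\le F(h,R(h)+\eps)$, with probability at least $1-\delta$. The minimality of $\tau$ gives $\tau\le F(h,R(h)+\eps)$. Therefore $\tau\le\tau^*$.

Suppose that $z$ satisfies the right inequality of \eqref{eq:risk} and the left inequality of \eqref{eq:value}. Every minimizer $h$ for $z$ then has $F(h,R(h)-\eta)\le V_0(z)\le\tau^*$, and so lies in $\HC_i^*$. This proves $\TC_i\subseteq\HC_i^*$ and part~1.

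For part~2, combine part~1 with Lemma~\ref{lem:fixed} for $\HC_i^*$, with $k=0$ and both signs.

For part~3, Lemma~\ref{lem:fixed} shows that, with probability at least $1-2\delta$, all $h\in\HC$ satisfy both the left inequality of \eqref{eq:risk} and $R(h)\le\hat R(h,z)+\hat\eta(z)$. Every $h\in\HC_i^*$ then has
\[
F\bigl(h,\hat R(h,z)-2\hat\eta(z)\bigr)\le F\bigl(h,R(h)-\eta\bigr)\le\tau^*\le V_{\hat\eta(z)+\eps}(z).
\]
Since $\hat\eta(z)+\eps=2\ERade(\HC,z)+3\eps$, a union bound with part~1 finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take one group and $M(u)=u$. Let $x$ be uniform on $\mathcal X=\{1,\dots,N\}$, let $y=1$, and let $\ell(y',y)=y'y$. Put
\[
\HC\doteq\bigl\{\,1-\mathbf 1_A,\ \ 2+\mathbf 1_A\ :\ A\subseteq\mathcal X,\ |A|\le m\,\bigr\},
\]
so that $r=3$. Choose $m$, and then $N$, large enough that
\begin{equation}
\label{eq:choice}
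(4+a)\Bigl(\frac12+\frac1{\sqrt m}\Bigr)+(4+b)\eps<3,
\qquad
\frac{2m}{N}+\frac{m^2}{2N}\le2\eps.
\end{equation}
This is possible because $a<2$. For $(a,b)=(0,2)$, $\delta=0.1$, and $m=1000$, the first expression is below $2.74$, and $N=10^7$ suffices.

We first estimate the Rademacher averages. Write $\bar\sigma=\frac1m\sum_t\sigma_t$. For every $A$,
\[
\frac1m\sum_t\sigma_t\bigl(1-\mathbf 1_A(x_t)\bigr)\le\frac{1+\bar\sigma}2,
\qquad
\frac1m\sum_t\sigma_t\bigl(2+\mathbf 1_A(x_t)\bigr)\le\frac{1+\bar\sigma}2+2\bar\sigma.
\]
Thus $\ERade(\HC,z)\le\frac12+2\E\max(0,\bar\sigma)=\frac12+\E|\bar\sigma|\le\frac12+\frac1{\sqrt m}$. If the $x_t$ are distinct, then $A=\{x_t:\sigma_t=-1\}$ attains the first bound, so $\ERade(\HC,z)\ge\frac12$. They are distinct with probability at least $1-m^2/(2N)$, and $\ERade$ is always nonnegative. Hence $\eta\ge1-m^2/(2N)+\eps$.

All true risks lie in $[1-m/N,\,2+m/N]$. By the second condition of \eqref{eq:choice}, any two of them differ by at most $\eta+\eps$. Therefore $\HC_i^*=\HC$.

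Now let $A$ be the set of sampled points. The models $1-\mathbf 1_A$ and $2+\mathbf 1_A$ have empirical risks $0$ and $3$, and $V_s(z)=s$. Membership of $2+\mathbf 1_A$ in $\hat\HC_i^{a,b}(z)$ would require
\[
3-4\ERade(\HC,z)-4\eps\le a\,\ERade(\HC,z)+b\eps,
\]
which contradicts the first condition of \eqref{eq:choice}.
\end{proof}

The example extends to any number of groups and any power-mean with positive weights. Give the other groups the label $y=0$, so that their losses vanish. Then $F(h,u)$ is a fixed positive multiple of $\max(0,u)$, and the restricted classes are unchanged.

\end{document}
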